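\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bT{\mathbb{T}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Sample Complexity Bound for Multichannel Frequency Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atomic norm minimization estimates frequencies shared by several data channels from a random subset of $N$ equispaced samples. Yang, Tang, Eldar and Xie proved that, for $L$ channels with random phases and $K$ frequencies separated by about $4/N$, order $\max\{\log^2N,\ K(\log K)(1+\frac1L\log N)\}$ samples per channel are enough. In this paper, we give a short, self-contained proof of their theorem, with the same separation and a slightly smaller sample size. The full-data dual certificate is given by an explicit formula and is bounded on the whole circle by one quadratic identity. Subsampling is then handled by a single uniform estimate, with no concentration bounds for derivatives. No earlier certificate or recovery result is assumed.
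\end{abstract}

\section{Introduction}

In array processing, modal analysis and related problems, several channels record sinusoids with common frequencies and different amplitudes. With $N$ equispaced samples and $L$ channels, the full data form the $N\times L$ matrix
\begin{equation}\label{eq:model}
Y^o=\sum_{k=1}^K a(f_k)s_k,\qquad a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T .
\end{equation}
Here $\cT=\{f_1,\dots,f_K\}$ is a fixed subset of the circle $\bT=\mathbb{R}/\mathbb{Z}$, and the $s_k\in\bC^{1\times L}$ are nonzero. The task is to recover $Y^o$ and $\cT$ from the rows indexed by a set $\Omega$ of size $M$.

Yang, Tang, Eldar and Xie \cite[Theorem 1]{YTEX} showed that additional channels reduce the number of rows that convex optimization needs. For separated frequencies and uniformly random phases, their sufficient condition is
\begin{equation}\label{eq:old}
M\ge C\max\left\{\log^2\frac N\delta,\ K\Big(\log\frac K\delta\Big)\Big(1+\frac1L\log\frac N\delta\Big)\right\},
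\end{equation}
where $\delta$ is the failure probability. We prove their result in the following form.

\begin{thm}\label{thm:main}
Let $N\ge5$, $n=\lfloor (N-1)/4\rfloor$ and $0<\delta<1$. Assume that any two frequencies in \eqref{eq:model} are at distance at least $1/n$ on $\bT$. Let $\Omega$ be a uniformly random set of $M$ rows. Let the phases $\phi_k=s_k/\|s_k\|$ be uniform on the unit sphere of $\bC^{1\times L}$, and independent of each other and of $\Omega$. There is a numerical constant $C_0$ such that, if
\begin{equation}\label{eq:new}
M\ge C_0\Big(K\log\frac{2K}\delta+\log\frac N\delta\Big)\Big(1+\frac1L\log\frac N\delta\Big),
\end{equation}
then with probability at least $1-\delta$ atomic norm minimization, in the form \eqref{eq:anm} or \eqref{eq:sdp} below, recovers $Y^o$ and $\cT$ exactly and uniquely.
\end{thm}

Theorem \ref{thm:main} contains the theorem of \cite{YTEX}. Indeed, with $\lambda=\log(N/\delta)>1$,
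\[
K\log\frac{2K}\delta\le 2K\log\frac K\delta+\lambda,\qquad \lambda\Big(1+\frac\lambda L\Big)\le2\lambda^2,
\]
so \eqref{eq:old} with $C=6C_0$ implies \eqref{eq:new}. For $L\ge\lambda$, condition \eqref{eq:new} also improves the term $\log^2(N/\delta)$ to $\log(N/\delta)$. The on-grid consequence noted in \cite{YTEX} carries over.

\begin{cor}\label{cor:grid}
Under the assumptions of Theorem \ref{thm:main}, suppose that $\cT$ lies in a known finite grid. Then the $\ell_{2,1}$ problem \eqref{eq:l21} recovers the frequencies and amplitudes with probability at least $1-\delta$.
\end{cor}

The main contribution is the proof, which rests on three observations.
\begin{enumerate}
\item One explicit correction turns the least-squares interpolants at $\cT$ into polynomials $p_k$ with $p_k(f_k)=1$ and $\sum_k|p_k|^2<1$ off $\cT$. Then $\sum_k|p_k|^2\phi_k$ is a full-data certificate for every $L$ and all phases.
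\item The error caused by subsampling is a polynomial with double zeros on $\cT$. It therefore suffices to bound its values, on a grid of only $4N$ points.
\item One Gaussian integral controls the fluctuations due to the random rows and those due to the random phases. It yields the factor $1+\frac1L\log\frac N\delta$ directly.
\end{enumerate}
We quote four general results, each stated where it is needed: the Vandermonde decomposition, the large sieve inequality, Bernstein's polynomial inequality and the matrix Bernstein inequality.

Section \ref{sec:prior} compares the argument with earlier ones and records what it borrows. Section \ref{sec:anm} defines the convex programs, Section \ref{sec:proof} proves Theorem \ref{thm:main}, and Section \ref{sec:end} concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $A^H$ for the conjugate transpose, $\bar z$ for the complex conjugate, and $A_\Omega$ for the rows of $A$ indexed by $\Omega$. All polynomials are trigonometric, and $\|g\|_\infty=\max_{f\in\bT}\|g(f)\|$. From now on, $C$ denotes a numerical constant that may change between occurrences and does not depend on $C_0$.

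\section{Prior Art}\label{sec:prior}

The closest work is \cite{YTEX}, whose proof has three layers. The first is the full-data certificate of Cand\`es and Fernandez-Granda \cite{CF}, extended to vector phases by Yang and Xie \cite{YX}. It is verified separately near and far from $\cT$, using numerical bounds on the squared Fej\'er kernel and three of its derivatives. The second is the analysis of the subsampled kernel by Tang {\em et al.} \cite{TBSR}, which uses the matrix Bernstein inequality and Talagrand's concentration inequality. The third applies a tail bound of Eldar and Rauhut \cite{ER} to two error terms and their first two derivatives on a grid of order $N^3$ points, and then passes to the circle.

From these papers we keep the overall plan: interpolate the phases with zero derivative, compare with the full-data case, and condition on the rows before using the randomness of the phases. We replace the estimates in all three layers. Later work of Poon, Keriven and Peyr\'e \cite{PKP} treats general kernels and removes the random sign assumption for a single channel. It retains the near and far regions and the concentration of derivatives, and it does not address the dependence on $L$.

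Several ingredients of our full-data construction are classical. Making a Gram matrix of exponentials diagonally dominant by a window goes back to Ingham \cite{Ingham}. The residual $\rho$ below is a windowed form of the MUSIC noise-space function \cite{LF}. Filtering out one exponential from a sum, as in Lemma \ref{lem:m}, is a familiar device; see Haraux \cite{Haraux}. Cosse \cite{Cosse} also starts from the noise-space projector, in order to obtain a sum-of-squares certificate. His argument needs a separation growing with $K$ and a numerical spectral hypothesis. We are not aware of an earlier use of the correction \eqref{eq:p} or the identity \eqref{eq:identity}.

On the probabilistic side, the Gaussian integral in Lemma \ref{lem:tail} is the method of Hsu, Kakade and Zhang \cite{HKZ}, and part (b) of that lemma is a version of the bound in \cite{ER}. Compensating a sum by its squares, as in \eqref{eq:selfnorm}, comes from the theory of self-normalized sums \cite{BT}. Passing to sampling with replacement follows Recht \cite{Recht}, and discretizing a polynomial by Bernstein's inequality follows \cite{BTR}.

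\section{Multichannel Atomic Norm Minimization}\label{sec:anm}

The multichannel atomic norm \cite{YX,LC} is
\[
\|Y\|_{\mathcal A}=\min\Big\{\sum_r\|s_r'\|:\ Y=\sum_r a(f_r')s_r'\Big\}.
\]
The minimum is attained by a finite sum, since the atoms $a(f)\phi$ with $\|\phi\|=1$ form a compact set that spans $\bC^{N\times L}$. The recovery problem is
\begin{equation}\label{eq:anm}
\min_Y\|Y\|_{\mathcal A}\quad\text{subject to}\quad Y_\Omega=Y^o_\Omega .
\end{equation}
Its semidefinite form, in which $T$ is a Hermitian Toeplitz matrix, is
\begin{equation}\label{eq:sdp}
\min_{X,T,Y}\ \tfrac12\tr X+\tfrac12T_{11}\quad\text{subject to}\quad
\begin{bmatrix}X&Y^H\\Y&T\end{bmatrix}\succeq0,\quad Y_\Omega=Y_\Omega^o .
\end{equation}
The frequencies are read from the Vandermonde decomposition \cite{SM}: every positive semidefinite Toeplitz matrix of rank $R$ can be written as
\begin{equation}\label{eq:vd}
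T=\sum_{r=1}^Rc_ra(f_r')a^H(f_r'),\qquad c_r>0,\quad f_r'\text{ distinct}.
\end{equation}
The dual problem, which is written as a semidefinite program in \cite{YTEX}, is
\begin{equation}\label{eq:dual}
\max_V\ \Re\tr(Y^{oH}V)\quad\text{subject to}\quad \|a^H(\cdot)V\|_\infty\le1,\quad V_{\Omega^c}=0 .
\end{equation}
There the frequencies are read from the points at which $\|a^H(f)V\|=1$. Restricting the frequencies to a grid $\{f_1',\dots,f_R'\}$ gives
\begin{equation}\label{eq:l21}
\min_{\{s_r'\}}\sum_{r=1}^R\|s_r'\|\quad\text{subject to}\quad\sum_{r=1}^Ra_\Omega(f_r')s_r'=Y_\Omega^o .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Revisiting the Dual Certificate}

We start from the usual optimality criterion \cite{CF,TBSR,YX}. Its short proof is included in Appendix \ref{app:dual}.

\begin{prop}\label{prop:dual}
Suppose that the vectors $a_\Omega(f_k)$ are linearly independent, and that some polynomial $\widetilde Q(f)=a^H(f)V$ with $V_{\Omega^c}=0$ satisfies
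\[
\widetilde Q(f_k)=\phi_k\quad(1\le k\le K),\qquad \|\widetilde Q(f)\|<1\quad(f\notin\cT).
\]
Then the following hold.
\begin{enumerate}
\item[(a)] Among all sums $\sum_ra(f_r')s_r'$ with distinct frequencies and nonzero coefficients that agree with $Y^o$ on $\Omega$, the sum \eqref{eq:model} is the only minimizer of $\sum_r\|s_r'\|$. In particular, $Y^o$ is the only solution of \eqref{eq:anm}.
\item[(b)] Every solution of \eqref{eq:sdp} has $Y=Y^o$, and its decomposition \eqref{eq:vd} has frequency set $\cT$.
\item[(c)] $V$ solves \eqref{eq:dual}. The polynomial of every solution in the relative interior of the optimal set has unit norm exactly on $\cT$.
\end{enumerate}
\end{prop}

Since \eqref{eq:new} gives $N\ge M\ge C_0$, we may assume $n\ge6$. We index the rows by $\cJ=\{-2n,\dots,N-1-2n\}$ and take $a(f)=(e^{i2\pi jf})_{j\in\cJ}$. This multiplies each $s_k$ by a fixed scalar of modulus one, and changes neither the programs nor the law of the phases. Note that $4n<N\le5n$, that $\cJ\supset\{-2n,\dots,2n\}$, and that $|j|\le3n$ on $\cJ$.

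We generate $\Omega$ by drawing independent uniform indices $J_1,\dots,J_M\in\cJ$ and then adding uniformly chosen rows until there are $M$ distinct ones. By symmetry, $\Omega$ has the required law. The certificate will use only the rows $J_1,\dots,J_M$.

\subsection{Construction of $Q(f)$ and $\widetilde Q(f)$}

Let $d(f)$ be the distance from $f$ to $\cT$, and put
\[
z=e^{i2\pi f},\qquad z_k=e^{i2\pi f_k},\qquad \omega(f)=\min\{1,n^2d(f)^2\}.
\]
For $1/n$-separated frequencies, the large sieve inequality \cite{MV} states that
\begin{equation}\label{eq:sieve}
\big\|[\bar z_k^{\,j}]_{1\le k\le K,\ j\in S}\big\|^2\le|S|+n
\quad\text{for every set $S$ of consecutive integers.}
\end{equation}

Let $\tau_j=\frac1n\sin^2\frac{\pi j}{2n}$ for $0\le j\le2n$, and $\tau_j=0$ otherwise. The weights $w_j=(\tau_{j-1}+\tau_j)/2$ sum to one, are at most $1/n$, and are positive exactly for $1\le j\le2n$. Define
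\[
v(f)=(\sqrt{w_j}\,z^j)_{j=1}^{2n},\qquad A=[v(f_1),\dots,v(f_K)],\qquad G=A^HA,
\]
so that $\|v(f)\|=1$. Let $\Gamma$ be the Hermitian matrix with
\[
\Gamma_{kk}=0,\qquad \Gamma_{kl}=\frac{G_{kl}}{1-\bar z_kz_l}\quad(k\ne l).
\]

\begin{lem}\label{lem:gram}
We have $\|G-I\|\le1/5$ and $\|\Gamma\|\le n/30$. The matrix $F$ with $F_{kl}=\sum_j\tau_j(\bar z_kz_l)^j$ also satisfies $\|F-I\|\le1/5$.
\end{lem}
\begin{proof}See Appendix \ref{app:gram}.\end{proof}

Fit $v(f)$ by the columns of $A$ in the least-squares sense. The coefficient vector $\ell$ and the residual norm $\rho$ are given by
\[
\ell=G^{-1}A^Hv,\qquad \rho^2=\|v-A\ell\|^2=1-\ell^HG\ell .
\]
We correct $\ell$ by setting
\begin{equation}\label{eq:p}
m_k=(1-\bar zz_k)\ell_k,\qquad p=\ell+\Gamma m .
\end{equation}
The entries of $\ell$, $m$ and $p$ are linear combinations of $1,z,\dots,z^{2n}$. At $f=f_k$ we have $m=0$, and $p=\ell$ is the $k$th coordinate vector.

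\begin{lem}\label{lem:m}
We have $\|m(f)\|\le7\rho(f)/n$ for all $f$. Moreover, each entry of $\ell$, $nm$ and $p$ has squared $L^2(\bT)$ norm at most $C/n$.
\end{lem}
\begin{proof}See Appendix \ref{app:m}.\end{proof}

Define the row vector $h=[h_1,\dots,h_{2K}]$ of polynomials of degree at most $2n$ by
\[
h_k=|p_k|^2,\qquad h_{K+k}=n\bar\ell_km_k=n(1-\bar zz_k)|\ell_k|^2\qquad(1\le k\le K).
\]
For a scalar or row-valued polynomial $g$, let $\Lambda g$ be the matrix whose $2K$ rows are
\[
g(f_1),\ \dots,\ g(f_K),\ \frac{g'(f_1)}{i2\pi n},\ \dots,\ \frac{g'(f_K)}{i2\pi n}.
\]

\begin{prop}\label{prop:h}
We have $\Lambda h=I$ and
\begin{equation}\label{eq:h}
\sum_{k=1}^Kh_k\le1-\frac\omega8,\qquad \sum_{k=1}^{2K}|h_k|\le9,\qquad \max_{k\le2K}\int_\bT|h_k|\le\frac Cn .
\end{equation}
\end{prop}
\begin{proof}
Since $(\ell-m)_k=\bar zz_k\ell_k$, the definition of $\Gamma$ gives
\[
\ell^H(G-I)\ell=\ell^H\Gamma\ell-(\ell-m)^H\Gamma(\ell-m)=2\Re(\ell^H\Gamma m)-m^H\Gamma m .
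\]
Expanding $\|\ell+\Gamma m\|^2$, we obtain the identity
\begin{equation}\label{eq:identity}
\|p\|^2=1-\rho^2+m^H(\Gamma+\Gamma^2)m .
\end{equation}
By Lemmas \ref{lem:gram} and \ref{lem:m} and $n\ge6$, the last term is at most $49(\frac1{30n}+\frac1{900})\rho^2\le\rho^2/3$.

Next, $|1-\bar zz_k|\ge4d$ for every $k$, so
\[
16d^2(1-\rho^2)\le\tfrac65\cdot16d^2\|\ell\|^2\le\tfrac65\|m\|^2\le64\rho^2/n^2 .
\]
Hence $\rho^2\ge n^2d^2/(4+n^2d^2)\ge\omega/5$. It follows that $\|p\|^2\le1-\frac23\rho^2\le1-\omega/8$, which is the first bound in \eqref{eq:h}. The second follows from $n\|\ell\|\|m\|\le7\sqrt{5/4}<8$. The third follows from Lemma \ref{lem:m} and the Cauchy--Schwarz inequality.

Finally, let $k\le K$. The function $h_k$ takes values in $[0,1]$, equals $1$ at $f_k$ and vanishes on the rest of $\cT$. Its derivative is therefore zero on $\cT$. The function $h_{K+k}$ vanishes at $f_k$ with derivative $i2\pi n$, and has double zeros on the rest of $\cT$. Thus $\Lambda h=I$.
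\end{proof}

We now subsample the Fourier series of $h$. Write
\[
h(f)=\frac1N\sum_{j\in\cJ}e^{-i2\pi jf}y_j,\qquad
\widehat h(f)=\frac1M\sum_{r=1}^Me^{-i2\pi J_rf}y_{J_r},\qquad D=\Lambda\widehat h,
\]
where $y_j\in\bC^{1\times2K}$ and $y_j=0$ for $j>2n$. Then $\bE\widehat h=h$ and $\bE D=I$. Let $\Phi$ be the $2K\times L$ matrix with rows $\phi_1,\dots,\phi_K,0,\dots,0$. The full-data and compressive certificates are
\begin{equation}\label{eq:Q}
Q=h\Phi=\sum_{k=1}^K|p_k|^2\phi_k,\qquad \widetilde Q=\widehat hD^{-1}\Phi,
\end{equation}
the latter being defined when $D$ is invertible. Both have degree at most $2n$, the coefficients of $\widetilde Q$ are supported on $\Omega$, and
\begin{equation}\label{eq:Qfacts}
\Lambda\widetilde Q=\Lambda Q=\Phi,\qquad \|Q(f)\|\le1-\omega(f)/8 .
\end{equation}

\subsection{Useful Inequalities}

Bernstein's inequality \cite{Zygmund} states that a polynomial $g$ of degree at most $2n$ obeys
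\begin{equation}\label{eq:bern}
\|g'\|_\infty\le4\pi n\|g\|_\infty .
\end{equation}
It extends to vector-valued $g$ by taking inner products with unit vectors. Let $\bT_{\rm grid}$ consist of $4N$ equispaced points. Every $f$ is within $1/(32n)$ of this grid, and $\pi/8<1/2$, so \eqref{eq:bern} gives
\begin{equation}\label{eq:grid}
\|g\|_\infty\le2\max_{f\in\bT_{\rm grid}}\|g(f)\| .
\end{equation}

The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} concerns independent centered Hermitian $q\times q$ matrices $W_r$. If $\|W_r\|\le R$ and $\|\sum_r\bE W_r^2\|\le\nu$, then for $s>0$,
\begin{equation}\label{eq:matrix}
\bP\Big(\Big\|\sum_rW_r\Big\|\ge s\Big)\le2q\exp\Big(-\frac{s^2/2}{\nu+Rs/3}\Big).
\end{equation}
The only other tail bound we need is elementary.

\begin{lem}\label{lem:tail}
Let $t>0$.
\begin{enumerate}
\item[(a)] Let $\xi\in\bC^{1\times q}$ be a random vector, $\cE$ an event and $\sigma>0$. If $\bE[1_\cE e^{\Re(\xi b)}]\le e^{\sigma^2\|b\|^2}$ for all $b\in\bC^q$, then
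\[
\bP\big(\cE\text{ and }\|\xi\|^2>8\sigma^2(q+t)\big)\le e^{-t}.
\]
\item[(b)] For every fixed $c\in\bC^K$,
\[
\bP\Big(\Big\|\sum_kc_k\phi_k\Big\|^2>2\Big(1+\frac tL\Big)\|c\|^2\Big)\le e^{-t}.
\]
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{app:tail}.\end{proof}

\subsection{Analysis of $\widetilde Q(f)-Q(f)$}

\begin{prop}\label{prop:close}
Let $\epsilon=1/(128\pi^2)$. If \eqref{eq:new} holds with $C_0$ large enough, then with probability at least $1-\delta$ the matrix $D$ is invertible and $\|\widetilde Q-Q\|_\infty\le\epsilon$.
\end{prop}
\begin{proof}
Put $t=\log(12N/\delta)$ and $\eta=\epsilon/(60\sqrt{1+t/L})$. Then $|\bT_{\rm grid}|e^{-t}=\delta/3$, and \eqref{eq:new} gives
\begin{equation}\label{eq:Meta}
M\eta^2\ge\frac{C_0}{C}\Big(K\log\frac{24K}\delta+t\Big).
\end{equation}

{\em Step 1: the matrix $D$.} We have $D=\frac1M\sum_rx_{J_r}y_{J_r}$, where $x_j=\Lambda(e^{-i2\pi j\,\cdot})\in\bC^{2K}$ has entries $\bar z_k^{\,j}$ and $-(j/n)\bar z_k^{\,j}$. These entries are bounded by $3$, and those of $y_j$ are bounded by $N\max_k\int|h_k|\le C$. For $b\in\bC^{2K}$, \eqref{eq:sieve} gives $\frac1N\sum_j|x_j^Hb|^2\le C\|b\|^2$. Parseval's identity, the Cauchy--Schwarz inequality and \eqref{eq:h} give
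\[
\frac1N\sum_j|y_jb|^2=N\int_\bT|hb|^2\le9N\sum_k|b_k|^2\int_\bT|h_k|\le C\|b\|^2 .
\]
Let $u_j\in\bC^{4K}$ be the concatenation of $x_j$ and $y_j^H$, and let $\Sigma=\frac1N\sum_ju_ju_j^H$. We have shown that $\|u_j\|^2\le CK$ and $\|\Sigma\|\le C$. Hence \eqref{eq:matrix} applies to $W_r=u_{J_r}u_{J_r}^H-\Sigma$ with $R=CK$ and $\nu=CKM$. By \eqref{eq:Meta}, the event
\[
\cE=\Big\{\Big\|\frac1M\sum_ru_{J_r}u_{J_r}^H-\Sigma\Big\|\le\eta\Big\}
\]
fails with probability at most $8Ke^{-M\eta^2/(CK)}\le\delta/3$. Reading off two blocks of this matrix, we have on $\cE$
\begin{equation}\label{eq:onE}
\|D-I\|\le\eta,\qquad \frac1M\sum_r|y_{J_r}b|^2\le C\|b\|^2\quad\text{for all }b .
\end{equation}
In particular, $D$ is invertible and $\|D^{-1}\|\le2$.

{\em Step 2: the polynomial $\widehat h$.} Fix $f$ and $b$, and put $X_r=\frac1M\Re(e^{-i2\pi J_rf}y_{J_r}b)$. For every real $x$ we have $e^{x-x^2}\le1+x+x^2$: for $x\le1$ this holds even with $e^x$ on the left, and for $x>1$ the left side is below one. Thus $\bE e^{X_r-X_r^2}\le e^{\bE X_r+\bE X_r^2}$, and independence gives
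\begin{equation}\label{eq:selfnorm}
\bE\exp\Big(\sum_r(X_r-\bE X_r)-\sum_rX_r^2\Big)\le\exp\Big(\sum_r\bE X_r^2\Big).
\end{equation}
By Step 1, $\sum_r\bE X_r^2\le C\|b\|^2/M$, and the same bound holds for $\sum_rX_r^2$ on $\cE$. Therefore $\xi=\widehat h(f)-h(f)$ satisfies
\[
\bE\big[1_\cE e^{\Re(\xi b)}\big]\le e^{C\|b\|^2/M}.
\]
Apply Lemma \ref{lem:tail}(a) at each grid point and use \eqref{eq:Meta}. After removing from $\cE$ an event of probability at most $\delta/3$, we have $\|\widehat h-h\|^2\le C(K+t)/M\le\eta^2$ on $\bT_{\rm grid}$. Consequently,
\begin{equation}\label{eq:hclose}
\|\widehat hD^{-1}-h\|=\big\|\big(\widehat h-h+h(I-D)\big)D^{-1}\big\|\le2(\eta+9\eta)=20\eta\quad\text{on }\bT_{\rm grid}.
\end{equation}

{\em Step 3: the phases.} The first two steps do not involve the phases. Condition on indices $J_1,\dots,J_M$ for which \eqref{eq:onE} and \eqref{eq:hclose} hold, and apply Lemma \ref{lem:tail}(b) to $\widetilde Q-Q=(\widehat hD^{-1}-h)\Phi$ at each grid point. With conditional probability at least $1-\delta/3$, we get from \eqref{eq:grid}
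\[
\|\widetilde Q-Q\|_\infty\le40\eta\sqrt{2(1+t/L)}\le\epsilon .
\]
The three failure probabilities add up to at most $\delta$.
\end{proof}

\subsection{Completion of the Proof}

Work on the event of Proposition \ref{prop:close}. By \eqref{eq:Qfacts}, $\widetilde Q-Q$ and its derivative vanish on $\cT$. By \eqref{eq:bern}, its second derivative has norm at most $(4\pi n)^2\epsilon$. Taylor's formula at the point of $\cT$ nearest to $f$ then gives
\[
\|\widetilde Q(f)-Q(f)\|\le\epsilon\min\{1,\ 8\pi^2n^2d(f)^2\}\le\omega(f)/16 .
\]
Together with \eqref{eq:Qfacts}, this shows that $\widetilde Q(f_k)=\phi_k$ and
\[
\|\widetilde Q(f)\|\le1-\omega(f)/16<1\qquad(f\notin\cT).
\]
The first $K$ rows of $D$ are the vectors $\widehat h(f_k)$, which are the images of the $a_\Omega^H(f_k)$ under one linear map. Since $D$ is invertible, the $a_\Omega(f_k)$ are linearly independent. Proposition \ref{prop:dual} now proves Theorem \ref{thm:main}, and its part (a) also proves Corollary \ref{cor:grid}. \hfill$\square$

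\section{Conclusion}\label{sec:end}

We proved the multichannel sample complexity bound of \cite{YTEX} from general-purpose inequalities, with a small gain when $L$ is large. The identity \eqref{eq:identity} takes the place of the near and far kernel estimates, and the number of channels enters only through Lemma \ref{lem:tail}(b).

We did not optimize the constants. It would be interesting to know the smallest separation for which the correction \eqref{eq:p}, with a suitable window, still gives a certificate.

\appendices

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

If $Y=\sum_ra(f_r')s_r'$ agrees with $Y^o$ on $\Omega$, then
\[
\sum_k\|s_k\|=\Re\tr(Y^{oH}V)=\Re\tr(Y^HV)=\sum_r\Re\big(\widetilde Q(f_r')(s_r')^H\big)\le\sum_r\|s_r'\| .
\]
Equality forces $f_r'\in\cT$ whenever $s_r'\ne0$. Linear independence then determines the coefficients, which proves (a).

For a feasible point of \eqref{eq:sdp}, decompose $T$ as in \eqref{eq:vd}. The columns of $Y$ lie in the range of $T$, so $Y=\sum_ra(f_r')s_r'$. Taking a Schur complement gives $\tr X\ge\sum_r\|s_r'\|^2/c_r$. The objective is therefore at least
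\[
\frac12\sum_r\Big(c_r+\frac{\|s_r'\|^2}{c_r}\Big)\ge\sum_r\|s_r'\|\ge\sum_k\|s_k\| .
\]
This value is attained by $Y=Y^o$, $X=\sum_k\|s_k\|\phi_k^H\phi_k$ and $T=\sum_k\|s_k\|a(f_k)a^H(f_k)$. At any optimum we thus have $\|s_r'\|=c_r>0$, and (b) follows from (a).

A feasible point of \eqref{eq:dual} with polynomial $g$ has value $\sum_k\Re(g(f_k)s_k^H)\le\sum_k\|s_k\|$, with equality exactly when $g(f_k)=\phi_k$ for all $k$. So $V$ is optimal. A point in the relative interior of the optimal set is a convex combination of optimal points that gives $V$ positive weight. Its polynomial therefore has norm below one off $\cT$, which proves (c).

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}

Both $F$ and $G$ are Hermitian with unit diagonal. For $k\ne l$, put $\zeta=\bar z_kz_l$ and $\beta=2\sin\frac\pi{2n}\le\pi/n$. Writing $\tau_j=\frac1{2n}(1-\cos\frac{\pi j}n)$ and summing geometric series gives
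\[
F_{kl}=\frac{(1-\zeta^{2n})(1+\zeta)}{4n(1-\zeta)}\cdot\frac{\beta^2}{\beta^2-|1-\zeta|^2},\qquad G_{kl}=\frac{1+\zeta}2F_{kl}.
\]
Since $n\ge6$, the number $x=n|z_k-z_l|$ is at least $2n\sin(\pi/n)\ge6$. Hence
\[
|G_{kl}|\le|F_{kl}|\le\frac{\pi^2}{x(x^2-\pi^2)}\le\frac{12}{5x^2},\qquad |\Gamma_{kl}|\le\frac n6|G_{kl}| .
\]
On each half-circle starting at $f_k$, the successive frequencies are at distances at least $1/n,2/n,\dots$ from $f_k$. Therefore
\[
\sum_{l\ne k}\frac1{|z_k-z_l|^2}\le\sum_{j=1}^{n-1}\frac1{4\sin^2(\pi j/n)}=\frac{n^2-1}{12}.
\]
The absolute row sums of $F-I$ and $G-I$ are thus at most $1/5$, and those of $\Gamma$ are at most $n/30$. The norm of a Hermitian matrix does not exceed its largest absolute row sum.

\section{Proof of Lemma \ref{lem:m}}\label{app:m}

For every integer $j$, put $r_j=z^j-\sum_l\ell_lz_l^j$. Then $(\sqrt{w_j}\,r_j)_{j=1}^{2n}=Pv$, where $P=I-AG^{-1}A^H$ is an orthogonal projector. The relation $A^HP=0$ and the definition of $m$ give
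\[
\sum_jw_j\bar z_k^{\,j}r_j=0,\qquad \bar zr_{j+1}-r_j=\sum_lm_lz_l^j .
\]
Multiply the second relation by $\tau_j\bar z_k^{\,j}$ and sum over $j$. Shifting the index and using the first relation, we get
\[
(Fm)_k=\sum_j(\bar zz_k\tau_{j-1}-\tau_j)\bar z_k^{\,j}r_j
=-\frac{1+\bar zz_k}2\sum_{j=1}^{2n}(\tau_j-\tau_{j-1})\bar z_k^{\,j}r_j .
\]
With $Z=\operatorname{diag}(z_k)$ and $B_{kj}=\bar z_k^{\,j}(\tau_j-\tau_{j-1})/\sqrt{w_j}$, this reads
\begin{equation}\label{eq:mformula}
m=-\tfrac12F^{-1}(I+\bar zZ)BPv .
\end{equation}
Since $\sqrt{\tau_j}+\sqrt{\tau_{j-1}}\le2\sqrt{w_j}$, we have
\[
\frac{|\tau_j-\tau_{j-1}|}{\sqrt{w_j}}\le2\big|\sqrt{\tau_j}-\sqrt{\tau_{j-1}}\big|\le\pi n^{-3/2}.
\]
So \eqref{eq:sieve} gives $\|B\|\le\sqrt3\,\pi/n$. As $\|F^{-1}\|\le5/4$ and $\|Pv\|=\rho$, it follows that $\|m\|\le\frac54\sqrt3\,\pi\rho/n\le7\rho/n$.

By Lemma \ref{lem:gram} and \eqref{eq:mformula}, each entry of $\ell$, $nm$ and $p$ has the form $b_1^Hv(f)+\bar z\,b_2^Hv(f)$, where $b_1$ and $b_2$ do not depend on $f$ and have norm at most $C$. The second claim follows because $\int_\bT|b^Hv|^2\le\|b\|^2\max_jw_j\le\|b\|^2/n$ for every $b$.

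\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

(a) Let $g\in\bC^q$ be independent of $(\xi,\cE)$, with independent standard normal real and imaginary parts. Take $b=g/(2\sigma)$ in the hypothesis and average over $g$:
\[
\bE\big[1_\cE e^{\|\xi\|^2/(8\sigma^2)}\big]\le\bE e^{\|g\|^2/4}=2^q .
\]
Markov's inequality gives the claim.

(b) Let $g\in\bC^{1\times L}$ be a Gaussian vector of the same kind. Its direction $\phi=g/\|g\|$ is uniform and independent of $\|g\|$, and $\bE\|g\|^{2j}\ge(2L)^j$ by Jensen's inequality. Hence the even moments of $\Re(\phi b)$ are at most those of $\Re(gb)/\sqrt{2L}$. The odd moments vanish, so $\bE e^{\Re(\phi b)}\le e^{\|b\|^2/(4L)}$. For $c\ne0$, independence shows that (a) applies to $\xi=\sum_kc_k\phi_k$ with $q=L$, $\sigma^2=\|c\|^2/(4L)$ and $\cE$ the sure event. The case $c=0$ is trivial.

\end{document}
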